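# Tight Black-Box Bounds on Re-filtering Delayed Observations of a Moving Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $N$ robots exchange observations of a moving target, late readings force each robot to repeat past filtering steps. We count the products with the target's $M\times M$ transition matrices that this requires, treating the matrices as black boxes and allowing time-varying models. For $M\ge N$, exact filtering needs $N-1$ products per round in the worst case over a long horizon. If an average Kullback–Leibler error $\varepsilon\le1$ is allowed, then $O(\Lambda)$ products suffice, where $\Lambda=\varepsilon^{-1}\ln M\ln N$, with no mixing assumption. We prove a matching lower bound for all adaptive randomized algorithms when $\Lambda$ is large, $\min(M,N)\ge\Lambda^{13}$, and the horizon is at least $N$.

# 1. Introduction

Networks of robots that track a target often share raw observations, which are much shorter than probability distributions (PDFs). In *Distributed Bayesian Filtering by using Observation Exchange Strategy*, cited below as (LEO), every robot relays the newest reading it has from each of the others, so that a reading crosses $d$ hops in $d$ rounds. For a moving target, the saving in communication is paid for in computation. Each robot keeps a time-aligned PDF and a measurement history, and in every round it repeats up to about $N$ steps of the Bayesian filter. This paper determines how far that number can be reduced.

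Late readings are known in tracking as out-of-sequence measurements, and the methods for them fall into two groups. Methods in the first group incorporate every late reading. For example, (Bar-Shalom) and (Zhang, Li and Zhu) give optimal updates for linear models, and (Orton and Marrs) treat particle filters. For finite models, (Delcher et al.) process one change of evidence with logarithmically many matrix–matrix products. Under observation exchange, however, the evidence can change at $N$ different steps in each round.

Methods in the second group are selective. (Oreshkin, Liu and Coates) pose the problem of minimizing tracking error under an average computation budget, and solve a Gaussian approximation of it. (Karjalainen et al.) apply the forgetting of particle filters to late measurements. For undelayed data, (Marthi et al.) revisit old steps with polynomially decaying frequency. The guarantees in the last two works depend on mixing. We know of no earlier guarantee at a cost sublinear in the delay for arbitrary finite Markov targets, and of no matching lower bound.

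We count calls to a black box that multiplies a vector by a transition matrix. Motion and sensor models may vary with time, but do not depend on the readings. With $M$ target states and $\Lambda=\varepsilon^{-1}\ln M\ln N$, the contributions are as follows.

1. For exact filtering with $M\ge N$, re-filtering as in (LEO) is optimal in the worst case: $N-1$ calls per round are needed in the long run (Proposition 1).
2. For time-averaged Kullback–Leibler error $\varepsilon\le 1$, a fixed schedule with one random offset uses $O(\Lambda)$ calls in every round (Theorem 1).
3. If $\Lambda$ is large, $\min(M,N)\ge\Lambda^{13}$ and the horizon is at least $N$, then every algorithm with this guarantee needs $\Omega(\Lambda)$ calls per round on some model (Theorem 2). This is the main result. It allows unlimited memory, exact real arithmetic, backward smoothing and data-dependent selection of readings.

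Several ideas are borrowed. Charging errors to the entropy of a hidden state comes from (Sharan et al.), who use it to show that $O(\varepsilon^{-1}\ln M)$ recent observations suffice for prediction without delays. Geometric levels follow the logarithmic method of (Bentley and Saxe). The lower bound adds costs over disjoint time scales, as in (Pătraşcu and Demaine), and controls adaptive matrix–vector queries by Gaussian noise, as in (Simchowitz, El Alaoui and Recht).

# 2. Problem definition

Consider $N\ge2$ robots on a connected undirected graph, and fix one of them. Under the exchange strategy of (LEO), a reading taken at step $s$ by a robot at distance $d$ reaches the fixed robot in round $s+d\le s+N-1$. We use *step* for the time at which a reading is taken and *round* for the time at which it arrives or is processed. Information is measured in nats.

## 2.1 Model of Target and Binary Sensors

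The target $X_s$ is a Markov chain on $M\ge2$ states with prior $X_0\sim p_0$. The matrix $P_s$ governs the transition from $X_{s-1}$ to $X_s$, and the sequence $(P_s)$ is the *motion model*.

Each robot takes one binary reading at each step $s\ge1$. Given the trajectory, the readings are independent, and the law of each depends only on the robot, on $s$ and on $X_s$.

## 2.2 Bayesian Filtering from Delayed Readings

Let $Z_{s,u}$ be the readings taken at steps at most $s$ that have arrived by round $u$. The exact PDF in round $t$ is
$$\pi_t=\Pr(X_t\in\cdot\mid Z_{t,t}).$$

A *Bayes step* at $s$ has two parts. The prediction replaces a row vector $p$ by $pP_s$. The update multiplies it by the likelihood of a set of readings from step $s$ and normalizes.

## 2.3 Cost and Error

A *filter* knows the graph, the prior, the sensor models and the horizon $T$. It sees each reading on arrival and outputs a PDF $q_t$ at the end of round $t$. Memory, randomness and measurable computations on real numbers are free.

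The filter accesses the motion model only through *calls*. In a call it chooses any step $s$, past or future, and any $v\in\mathbb R^M$. It receives its choice of $vP_s$ or $P_sv^{\mathsf T}$. A Bayes step uses one call. Define
$$\text{cost}=\frac1T\,\mathbb E[\text{number of calls}],\qquad
\text{error}=\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{KL}(\pi_t\|q_t).$$
The error is the average excess logarithmic loss relative to the exact filter.

*Proposition 1.* Zero error is achievable with $N-1$ calls per round. Conversely, let $M\ge N$ and let the fixed robot be an end of a path. There are time-invariant sensors for which any filter with zero error on every motion model has cost at least $(N-1)(1-N/T)$ on some motion model.

The proof is in the Appendix.

# 3. Distributed Bayesian Filter via Multi-rate Replay

This section shows that old steps can be replayed much less often than recent ones.

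## 3.1 Algorithm for Multi-rate Replay

Fix an integer $r\ge1$. Put $L_k=r2^k$ and $K=\max\{1,\lceil\log_2(N/r)\rceil\}$. By convention, steps $s\le0$ have $X_s=X_0$, no readings and PDF $p_0$.

**(1) Initialization.** Draw $U$ uniformly from $\{0,\dots,L_K-1\}$. For $1\le k\le K$, let $a_k(u)$ be the largest integer at most $u-L_k$ that is congruent to $U$ modulo $L_k$. Let $\rho_k(u)$ be the largest multiple of $2^k$ that is at most $u-2^k$. Then
$$L_k\le u-a_k(u)<2L_k,\qquad 2^k\le u-\rho_k(u)<2^{k+1}.\tag{1}$$

**(2) Background jobs.** At level $k$, a job is launched in every round $u$ divisible by $2^k$. Its work is spread evenly over rounds $u,\dots,u+2^k-1$.

**(2.1) Input Step.** If $k<K$, take the result of the latest finished job at level $k+1$, which was launched in round $\rho_{k+1}(u)$. If $k=K$, take the result of the previous job at level $K$.

**(2.2) Replay Step.** Advance this PDF by Bayes steps to step $a_k(u)$, using the readings received by round $u$.

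**(3) Output.** In round $t$, take the result of the level-1 job launched in round $\rho_1(t)$. Advance it to step $t$ using the readings received by round $t$, and output it as $q_t$.

## 3.2 Accuracy proof of Multi-rate Replay

*Theorem 1* (upper bound). For every model of Section 2 and every $T$, the algorithm has error at most $8(\ln M)/r$. It performs at most $8r(K+1)$ Bayes steps in each round and stores $O(K)$ PDFs. In particular, for $0<\varepsilon\le1$, the choice $r=\lceil8\varepsilon^{-1}\ln M\rceil$ gives error at most $\varepsilon$ with $O(\varepsilon^{-1}\ln M\ln N)$ calls in each round.

*Proof:* By (1), a job at level $1\le k<K$ advances by a positive number of steps smaller than $3L_k+2^{k+2}\le7r2^k$. A job at level $K$ advances by at most $L_K$ steps, and the output takes fewer than $4r+4$ steps. This proves the bound on work. Each level holds one finished PDF and one working PDF.

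For the error, define
$$\phi(\sigma,u)=I(X_\sigma;Z_{\sigma,u}\mid Z_{\sigma,u-1}).$$
This vanishes for $\sigma\le0$, and the chain rule gives
$$\sum_u\phi(\sigma,u)\le H(X_\sigma)\le\ln M.\tag{2}$$

Fix $U$ and $t$. Set $u_0=\sigma_0=t$, $u_k=\rho_k(u_{k-1})$ and $\sigma_k=a_k(u_k)$. The output $q_t$ is the exact posterior given the following *used* readings:

- for steps in $(\sigma_{k+1},\sigma_k]$ with $0\le k<K$, those received by round $u_k$;
- for steps at most $\sigma_K$, all readings. These arrive by round $u_K$ because $L_K\ge N$.

Call the other readings in $Z_{t,t}$ *omitted*. Then
$$\mathbb E[\mathrm{KL}(\pi_t\|q_t)\mid U]=I(X_t;\text{omitted}\mid\text{used}).$$

Expand the right side by the chain rule, in order of arrival. No omitted reading arrives by round $u_K$. For $u_k<u\le u_{k-1}$, the omitted readings arriving in round $u$ are exactly
$$B=Z_{\sigma_k,u}\setminus Z_{\sigma_k,u-1}.$$
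In the corresponding term, the conditioning consists of $Z=Z_{\sigma_k,u-1}$ and a set $F$ of readings from steps after $\sigma_k$. Given $X_{\sigma_k}$, the pair $(X_t,F)$ is independent of $(B,Z)$. Hence
$$I(X_t;B\mid Z,F)\le I(X_t,F;B\mid Z)\le I(X_{\sigma_k};B\mid Z)=\phi(\sigma_k,u).$$
Therefore
$$\mathbb E[\mathrm{KL}(\pi_t\|q_t)\mid U]\le\sum_{k=1}^K\ \sum_{u_k<u\le u_{k-1}}\phi(\sigma_k,u).\tag{3}$$

Now sum (3) over $t\le T$ and count the occurrences of a fixed term $\phi(\sigma,u)$. An occurrence at level $k$ requires three conditions.

- By (1), $L_k<u-\sigma<4L_k$. This holds for at most two values of $k$.
- By (1), $t-u_k<2^{k+2}$, so $u\le t<u+2^{k+2}$. This holds for at most $2^{k+2}$ values of $t$.
- $\sigma\equiv U\pmod{L_k}$. This has probability $1/L_k$.

The expected number of occurrences is thus at most $2\cdot2^{k+2}/L_k=8/r$. Applying (2) for $1\le\sigma\le T$ bounds the total divergence by $8T(\ln M)/r$. (End of proof)

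*Remark (1).* The proof applies to any fixed pattern of delays smaller than $N$, and to any finite observation alphabet.

*Remark (2).* For $r\le N$, only readings from the last $O(N)$ steps are needed. The measurement history therefore occupies $O(N^2)$ bits.

# 4. Lower Bound for Moving Target

This section shows that the whole product $\varepsilon^{-1}\cdot\ln M\cdot\ln N$ is necessary.

*Theorem 2* (lower bound). There are absolute constants $c,\Lambda_0>0$ with the following property. Let $0<\varepsilon\le1$ and $\Lambda=\varepsilon^{-1}\ln M\ln N$, and suppose that
$$\Lambda\ge\Lambda_0,\qquad\min(M,N)\ge\Lambda^{13},\qquad T\ge N.$$
Let the fixed robot be an end of a path of $N$ robots. There are a prior and time-varying binary sensors such that any filter with error at most $\varepsilon$ on every motion model has cost at least $c\Lambda$ on some time-varying motion model.

The target will have a hidden mode about which the readings reveal nothing, so the filter must serve all modes. For each mode, late reports describe a long sequence of maneuvers. Their net effect depends on every transition matrix in that period. Different modes report at different times and with different delays, so they cannot share much work.

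Throughout, $\Lambda_0$ is sufficiently large. This also makes $M$ and $N$ large.

## 4.1 Construction of the Target and Sensors

**Parameters.** Put
$$h=\lfloor\tfrac16\log_2M\rfloor,\quad m=2^h,\quad n=m^4,\quad J=\lceil\varepsilon^{-1}\ln M\rceil,\quad S=\lfloor\tfrac14\ln N\rfloor.$$
For each *scale* $1\le k\le S$, put $\Delta_k=4^kh$ and $D_k=J\Delta_k$. The hypotheses give
$$m\ge\Lambda^2,\qquad SJ\le\Lambda,\qquad SJnm\le M,\qquad3D_S\le N.\tag{4}$$
For the last inequality, use $4^S\le\sqrt N$ and $3Jh\le\Lambda^2\le\sqrt N$.

**States.** A state is a triple $(g,y,w)$. The *mode* $g=(k,j)\in[S]\times[J]$ is uniform under the prior and never changes. The *symbol* $y\in[n]$ has $4h$ bits, and the *position* is $w\in\mathbb Z_m$. Both start at fixed values. Any remaining states are unreachable and absorbing.

**Motion.** In mode $(k,j)$, time is divided into consecutive *episodes* of length $3D$, where $D=D_k$. Number the times within an episode from $1$ to $3D$.

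- At step 1, the target draws a fresh uniform symbol and sets $w=0$.
- Steps $2,\dots,D+1$ are *active*. The target replaces its symbol $y$ by a fresh uniform symbol $y'$. It adds to $w$ an increment with law $A_s(y,y',\cdot)$, where $s$ is the absolute step.
- At the other steps the state does not change.

The array $A_s$ is shared by all modes. The matrix $P_s$ is a known affine function of it. By (4), a call to $P_s$ reveals at most $SJnm\le\Lambda nm$ linear functionals of $A_s$.

**Sensors.** Split the last third of each episode of scale $k$ into $J$ *windows*
$$R_j=\big(2D+(j-1)\Delta_k,\ 2D+j\Delta_k\big],\qquad 1\le j\le J.$$
Consider the step numbered $a\le D+1$ within the episode, and a bit index $b\le4h$. The robot at distance
$$d=2D+(j-1)\Delta_k+b-a$$
reads bit $b$ of the current symbol if the mode is $(k,j)$. All other readings are independent fair bits. Since $4h\le\Delta_k$, all the bits assigned to this mode in this episode arrive during $R_j$.

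These distances lie in $[D_k,3D_k)$. The intervals for different scales are disjoint, and they lie below $N$ by (4). At a given step and scale, $d$ determines $(j,b)$. Thus no reading is assigned twice.

It follows that, **for every mode and all arrays, the readings are independent fair bits**. In particular, the mode is uniform under $\pi_t$. The readings assigned to $g$ spell out *reported symbols* $y_s^g$, whether or not $g$ is the true mode.

**Random arrays.** Independently for each $s$, choose a uniform function $f_s:[n]^2\to\mathbb Z_m$ and set
$$A_s(y,y',v)=\Big(1-\frac1N\Big)\mathbf 1\{v=f_s(y,y')\}+\frac1{Nm}+\frac{\xi_s(y,y',v)}{Nm^2}.\tag{5}$$
Here $\xi_s$ is an independent standard Gaussian vector in the subspace
$$V=\Big\{\xi:\ \sum_v\xi(y,y',v)=0\text{ for all }y,y'\Big\},$$
conditioned on $\|\xi_s\|_\infty\le m$.

Each $A_s(y,y',\cdot)$ is then a probability vector with mass at least $1-1/N$ at $f_s(y,y')$. The conditioning removes an event of probability at most
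$$2m^9e^{-m^2/2}\le1/\Lambda.\tag{6}$$
Probabilities and expectations below include the choice of the arrays.

## 4.2 Proof for a single mode

The noise in (5) prevents a filter from packing a whole table into one exact real answer.

*Lemma 1.* Let $\xi_s$ in (5) be unconditioned. If $W$ consists of at most $\ell$ adaptively chosen linear functionals of $A_s$, then $I(f_s;W)\le\ell\Lambda$.

*Proof:* Write $A_s=1/m+\mu+\beta\xi_s$, where $\beta=1/(Nm^2)$. The vector $\mu\in V$ is determined by $f_s$ and satisfies $\|\mu\|_2\le n$.

By projection and Gram–Schmidt, we may assume that each functional is given by a unit vector $e\in V$ orthogonal to the earlier ones. Given $f_s$ and the earlier answers, the new answer is normal with mean $\langle e,\mu\rangle$ and variance $\beta^2$. The Gaussian channel bound limits its conditional information about $f_s$ to
$$\tfrac12\ln(1+n^2/\beta^2)\le\ln(2MN)\le\Lambda,$$
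since $n/\beta=Nm^6\le NM$. The chain rule gives the claim. (End of proof)

Write $\pi_t^g$ and $q_t^g$ for the conditional laws of $w$ given the mode $g$ under $\pi_t$ and $q_t$. We may assume that $q_t$ gives every mode positive mass, since otherwise the divergence is infinite. Put $\gamma=(\ln M)/20$.

*Lemma 2.* Fix a mode $g=(k,j)$, an episode of scale $k$, and an active step $s$ of that episode. Let $t$ be a round in its window $R_i$, where $i>j$. Let $\mathcal E$ be the event that $P_s$ is called at most $\Lambda^2$ times in total and never during $R_j\cup\dots\cup R_i$. Then
$$\mathbb E\,\mathrm{KL}(\pi_t^g\|q_t^g)\ge\gamma\big(\Pr(\mathcal E)-3/\Lambda\big).$$

*Proof:* Sum over the active steps of the episode to define
$$w^*=\sum_{s'}f_{s'}(y^g_{s'-1},y^g_{s'})\pmod m.$$
All these symbols have arrived by round $t$. The readings depend on the state only through the mode and the symbol. Hence, given the mode $g$ and the readings, the increments are independent with laws (5), and
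$$\pi_t^g(w^*)\ge(1-1/N)^{D_k}\ge2/3.$$
Apply data processing to the indicator of $w^*$. Whenever $q_t^g(w^*)\le m^{-1/2}$, we obtain
$$\mathrm{KL}(\pi_t^g\|q_t^g)\ge\tfrac13\ln m-\ln2\ge\gamma.$$
It therefore suffices to prove
$$\Pr\big(\mathcal E\text{ and }q_t^g(w^*)>m^{-1/2}\big)\le3/\Lambda.\tag{7}$$

Let $Y=(y^g_{s-1},y^g_s)$. Let $\Omega$ consist of all the other readings, the filter's random choices, and all $(f_{s'},\xi_{s'})$ with $s'\ne s$. The readings are fair bits for all arrays, so $Y$, $\Omega$ and $(f_s,\xi_s)$ are mutually independent.

Let $W$ record the answers to the calls to $P_s$ made before $R_j$, stopping after $\lfloor\Lambda^2\rfloor$ calls. Since $Y$ arrives during $R_j$, the record $W$ is a function of $(\Omega,A_s)$ alone.

Define $\tilde q$ from $(\Omega,Y,W)$ by simulating the filter through round $t$ and taking its conditional law of $w$ given $g$. If the simulation cannot be completed with these answers, let $\tilde q$ be uniform. On $\mathcal E$ we have $\tilde q=q_t^g$.

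Now remove the conditioning on $\xi_s$, keeping the law of $(\Omega,Y)$ and extending the filter arbitrarily to impossible answers. By (6), this changes the probability of any event by at most $1/\Lambda$.

The record $W$ contains at most $\Lambda^3nm$ linear functionals. The $n^2$ entries of $f_s$ are independent, and $Y$ is uniform and independent of $(\Omega,W,f_s)$. Applying Lemma 1 conditionally on $\Omega$ gives
$$I\big(f_s(Y);\Omega,Y,W\big)\le\frac{I(f_s;W\mid\Omega)}{n^2}\le\frac{\Lambda^4nm}{n^2}=\frac{\Lambda^4}{m^3}\le\frac1{\Lambda^2}.\tag{8}$$

At most $\sqrt m$ positions have $\tilde q$-mass above $m^{-1/2}$. Also, $w^*$ is $f_s(Y)$ plus a function of $(\Omega,Y)$. If the uniform variable $f_s(Y)$ were independent of $(\Omega,Y,W)$, then $w^*$ would be one of these positions with probability at most $m^{-1/2}\le1/\Lambda$.

By (8) and Pinsker's inequality, the dependence adds at most $1/\Lambda$. Restoring the conditioning adds at most another $1/\Lambda$. This proves (7). (End of proof)

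## 4.3 Proof for all modes

*Proof of Theorem 2:* Let $C$ be the cost averaged over the random arrays. It suffices to show $C\ge c\Lambda$, and we may assume $C\le\Lambda$.

Let $T'$ be the largest multiple of $3D_S$ not exceeding $T$. Then $T'\ge T/2$, and every scale has exactly $T'/3$ active steps up to $T'$. Write $\operatorname{avg}$ for the average over the $ST'/3$ pairs $(k,s)$ in which $s\le T'$ is active at scale $k$. For such a pair, define:

- $c_s$, the total number of calls to $P_s$;
- $c_{k,s}$, the number of those calls made during the windows of the scale-$k$ episode containing $s$;
- $\nu_{k,s}$, the number of pairs $j<i$ for which the event $\mathcal E$ of Lemma 2 occurs.

**The error bounds $\nu_{k,s}$ from above.** The mode is uniform under $\pi_t$, so the chain rule and data processing give
$$\mathrm{KL}(\pi_t\|q_t)\ge\frac1{SJ}\sum_g\mathrm{KL}(\pi_t^g\|q_t^g).$$
Apply Lemma 2 and average it over the active steps of each episode. Scale $k$ has $T'/(3D_k)$ episodes, and each of its windows has $D_k/J$ rounds. Summing over rounds yields
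$$\varepsilon T\ge\frac{\gamma T'}3\left(\operatorname{avg}\frac{\mathbb E\nu_{k,s}}{J^2}-\frac3\Lambda\right).$$
Thus
$$\operatorname{avg}\frac{\mathbb E\nu_{k,s}}{J^2}\le\frac{120\,\varepsilon}{\ln M}+\frac3\Lambda.\tag{9}$$

**The number of calls bounds $\nu_{k,s}$ from below.** We claim that
$$\frac{\nu_{k,s}}{J^2}\ge\frac1{4(c_{k,s}+1)}-\frac2J-\frac{c_s}{\Lambda^2}.\tag{10}$$
The right side is negative if $c_s>\Lambda^2$ or $c_{k,s}+1>J/8$.

Otherwise, at least $7J/8$ windows contain no call to $P_s$, and these windows form at most $c_{k,s}+1$ consecutive runs. Every pair of windows within one run is counted by $\nu_{k,s}$. By the Cauchy–Schwarz inequality,
$$\nu_{k,s}\ge\frac12\left(\frac{(7J/8)^2}{c_{k,s}+1}-J\right),$$
which implies (10).

**Different scales need different calls.** A call counted by $c_{k,s}$ is made in a round $t$ with $t-s\in[D_k,3D_k)$. These intervals are disjoint, so $\sum_kc_{k,s}\le c_s$. Since $\sum_s\mathbb Ec_s\le CT$, we obtain
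$$\operatorname{avg}\mathbb Ec_{k,s}\le6C/S,\qquad\operatorname{avg}\mathbb Ec_s\le6C\le6\Lambda.$$

Average (10), apply Jensen's inequality, and compare with (9). This gives
$$\frac1{4(6C/S+1)}\le\frac{120\,\varepsilon}{\ln M}+\frac2J+\frac9\Lambda\le\frac{123\,\varepsilon}{\ln M}.$$
Therefore
$$C\ge\frac S6\left(\frac{\ln M}{492\,\varepsilon}-1\right)\ge c\Lambda$$
for an absolute constant $c>0$. Some motion model has cost at least this average. (End of proof)

*Remark (3).* Some condition on $\min(M,N)$ is necessary. Exact filtering is possible with $N-1$ calls per round, and also with $M$ calls per round by reading each matrix in full. The exponent 13 has not been optimized.

# 5. Discussion

In the range of Theorem 2, the worst-case cost of error $\varepsilon$ is
$$\Theta\!\left(\frac{\ln M\,\ln N}{\varepsilon}\right)$$
calls per round. For example, if $M=N$ and $\varepsilon$ is fixed, the $N-1$ predictions of exact re-filtering fall to $\Theta(\ln^2N)$, and no further.

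The schedule of Section 3 never uses the values of the readings to decide what to replay. In this range, therefore, rules that select late measurements by their informativeness improve the worst-case cost by at most a constant factor. They may still help on particular models.

The bounds concern time-averaged Kullback–Leibler error, and the constants are not optimized. The lower bounds count black-box calls, so they do not bound arithmetic operations when the matrices are given explicitly. They also use time-varying motion. A single fixed matrix can be learned with $M$ calls, so its cost tends to zero as $T$ grows. Theorem 1 still applies to a fixed matrix, but the optimal cost for horizons much shorter than $M$ is not determined here.

# Appendix

*Proof of Proposition 1:* For the upper bound, in round $t$ all readings from steps at most $t-N+1$ have arrived. The predicted PDF for step $t-N+1$, computed in the previous round, is therefore final. Update it, and then perform the $N-1$ remaining Bayes steps.

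For the lower bound, number the states $0,\dots,M-1$. The robot at distance $d$ reports 1 with probability $2/3$ if the target is in state $d$, and with probability $1/3$ otherwise. Every sequence of readings has positive probability.

Fix $2\le s\le T-N+2$. For $t=s,\dots,s+N-2$, put
$$b_t=\Pr(X_{s-1}\in\cdot\mid Z_{s-1,t}).$$
These $N-1$ vectors do not depend on $P_s$.

If all entries of $P_{s-1}$ equal $1/M$, then $b_t$ is proportional to a vector with entries $2$ or $1/2$ in positions $0,\dots,t-s+1$, and entries 1 elsewhere. The successive differences of these unnormalized vectors are nonzero multiples of the coordinate vectors $e_2,\dots,e_{N-1}$. Hence the $b_t$ are linearly independent.

Every predicted PDF for step $s-1$ is a convex combination of the rows of $P_{s-1}$, and that step has finitely many reading patterns. Independence therefore persists for all $P_{s-1}$ in a fixed neighborhood of the uniform matrix. Draw the transition matrices independently and uniformly from the positive stochastic matrices in this neighborhood. They are almost surely invertible.

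Fix the readings, the filter's random choices, and all matrices except $P_s$. The PDF $\pi_t$ is proportional to $b_tP_s$ times a known invertible matrix, so it determines the probability vector $b_tP_s$. A filter that is exact and calls $P_s$ at most $N-2$ times thus recovers every $b_tP_s$ from the answers to those calls. We show that this event has probability zero.

By absolute continuity, it suffices to show this when $P_s$ is a standard Gaussian on the affine space of matrices with row sums 1. After at most $N-2$ calls, we can choose:

- a vector $x$ orthogonal to all left query vectors, with $\langle b_t,x\rangle\ne0$ for some $t$, since the $N-1$ vectors $b_t$ are independent;
- a vector $z\ne0$ orthogonal to all right query vectors and to the all-ones vector, since $M\ge N$.

Given the answers, $P_s$ still has a nondegenerate Gaussian component in the direction $x^{\mathsf T}z$. The conditional law of $b_tP_s$ therefore has no atom, and exact recovery has probability zero.

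An exact filter thus almost surely makes at least $N-1$ calls to each of at least $T-N$ matrices. Averaging over the matrices proves the claim. (End of proof)
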